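# Reciprocal Learning with Hyperbolic Forgetting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reciprocal learning algorithms, such as active learning, self-training and bandits, refit a model to data that the model itself has selected. General convergence guarantees require this feedback to be a contraction. We show that arbitrarily strong feedback can be tolerated if data are removed in the right way. One rule suffices, and it looks at neither the data nor the model: keep each point with a probability that decays like the reciprocal of its age. Under this rule, strongly convex risk minimization converges almost surely, from any initial sample and at a nearly parametric rate, for every smooth selection rule whose feedback matrices have no eigenvalue in $[1,\infty)$. This condition is sharp. A nondegenerate fixed point is a stable limit under some blind removal rule if and only if it is one under ours, which happens exactly when it has no real eigenvalue above one. Removal is also indispensable: every blind rule that keeps a positive fraction of the data diverges on some algorithm covered by our theorem.

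## 1 Introduction

A growing share of training data is chosen, labeled or produced by the model that will be trained on it. Rodemann, Jansen and Schollmeyer [16] call such procedures *reciprocal learning* and ask when the model and its sample settle down. They offer two design principles. An algorithm should remove data as well as add them, and its sample should react so weakly that one iteration is a contraction.

Much remains open. The argument against algorithms that never remove data [16, Theorem 5] uses only that the sample size keeps growing. It does not tell us whether the model converges. The convergence theorem [16, Theorem 3] requires an iteration to at least halve the distance between two samples, although an iteration exchanges a single point. Moreover, data selection is often meant to respond strongly to the model. What, then, can removal achieve when the feedback is strong?

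We answer this question for *blind* removal, in which a point's lifetime depends on neither the data nor the model. (A rule that inspects the data could simply override the selection by rejection sampling.) Consider the map that sends a model to the best fit on the data it selects, and let $\mu$ range over the eigenvalues of its Jacobian at a fixed point.

| Training sample | Eigenvalues that can be tolerated |
|---|---|
| Newest batch only | $\lvert\mu\rvert<1$ |
| All data, or uniform random removal | $\operatorname{Re}\mu<1$ |
| Hyperbolic forgetting | all $\mu\notin[1,\infty)$ |
| Any blind removal rule | no $\mu\in(1,\infty)$ |

The first two rows are classical statements about local stability. We prove the last two (Theorem 3). Our main result is that the third row also holds **globally, for nonlinear feedback and sampled data** (Theorem 1). It needs no contraction, monotonicity or potential function, and the removal rule needs no knowledge of the algorithm.

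We also obtain linear convergence with a bounded sample (Theorem 2). Finally, we show that two costs of the method are unavoidable: it discards almost all data (Theorem 4), and its time scale is exponential in the gain of the feedback (Theorem 5).

## 2 Reciprocal learning with data removal

Let $\mathcal Z$ be a compact metric space of labeled points, and let $\ell(z,\theta)$ be a loss with parameter $\theta\in\mathbb R^d$. A *selection rule* $D$ assigns to each model $\theta$ the law $D(\theta)$ of the next training point. It combines the selection and labeling steps of [16]. We call the pair $(\ell,D)$ an *algorithm*. Rules that also use finitely many sample averages, such as a Gram matrix, are covered by appending these averages to $\theta$ and fitting them with the squared loss.

**Definition 1 (Blind Schedule).** A blind schedule is a sequence of lifetimes $\lambda_i\in\{1,2,\dots,\infty\}$, $i\ge1$. They may be random, but are drawn in advance, independently of all other randomness. The indices present in iteration $t$ are $S_t=\{i<t:\ t-i\le\lambda_i\}$.

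**Definition 2 (Reciprocal Learning).** Start from initial data $z_1,\dots,z_{n_0}$. For $t>n_0$, let $\mathbb P_t$ be the empirical distribution of $(z_i)_{i\in S_t}$, compute
$$\theta_t=\arg\min_\theta \mathbb E_{z\sim\mathbb P_t}\,\ell(z,\theta),$$
and draw $z_t\sim D(\theta_t)$.

Greedy learning in the sense of [16] has $\lambda_i=\infty$. Uniform random removal and sliding windows are also blind schedules. We study the following one.

**Definition 3 (Hyperbolic Forgetting).** Let $h_i>0$ and $w_i=i/h_i$ be nondecreasing, with $h_i\to\infty$ and $h_i=O(\sqrt i)$. Hyperbolic forgetting uses independent lifetimes with
$$\Pr(\lambda_i\ge a)=\frac{w_i+1}{w_i+a},\qquad a=1,2,\dots$$

For example, one may take $h_i=1+\log i$. The ages in the sample are then spread over a growing number of time scales, none of which carries a substantial share of the data.

A model $\theta_c$ is *self-consistent* if it minimizes the risk under $D(\theta_c)$. These models are the candidate limits. Stability with respect to the initial data, a question raised in [16], can be formalized as follows.

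**Definition 4 (Stable Limit).** Let the initial data be drawn i.i.d. from $D(\theta_0)$ for a *pilot model* $\theta_0$. A self-consistent $\theta_c$ is a stable limit under a schedule if $|S_t|\to\infty$ almost surely and there are $C,\rho_0>0$ such that, whenever $0<|\theta_0-\theta_c|\le\rho_0$,
$$\lim_{n_0\to\infty}\Pr\Big(\theta_t\to\theta_c\ \text{ and }\ \sup_{t>n_0}|\theta_t-\theta_c|\le C|\theta_0-\theta_c|\Big)=1 .$$

## 3 Familiar selection rules

The following examples use softmax selection, as in [16, Condition 3].

**Example 1 (Self-Training and Hard Example Mining).** For a fixed law $Q$ and $\beta\ne0$, let $D(\theta)(dz)\propto e^{\beta\ell(z,\theta)}Q(dz)$. If $\beta>0$, the rule favors points with high loss. Now let $\beta<-1$, let $\ell$ be the ridge-penalized log-loss, and let $Q$ pair unlabeled features with uniform labels. Then the rule favors confident predictions and assigns sharpened pseudo-labels.

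**Example 2 (Multi-Armed Bandits).** Arm $j\in\{1,\dots,d\}$ is played with probability proportional to $e^{\beta\theta_j}$, where $\beta>0$. It returns a reward $y\in[0,1]$ with mean $m_j$. The loss $\frac12(y-\theta_j)^2+\frac\gamma2|\theta-\mathbf 1|^2$ shrinks the estimates toward the highest possible reward.

**Example 3 (Active Learning).** A point is queried with probability proportional to $\exp(\beta\cdot\text{predictive entropy})$, and an oracle labels it. The loss is cross-entropy plus $\frac\gamma2|\theta|^2$.

**Example 4 (Self-Play).** Let $z\in\{-1,1\}^d$, $\ell=\frac12|\theta-z|^2$ and $D(\theta)(z)\propto\exp(z^\top(W\theta+b))$. If $W$ has zero diagonal, this is stochastic fictitious play among $d$ players who share a record of past rounds.

## 4 Convergence beyond contraction: forgetting on every time scale

We make two assumptions throughout. Gradients of $\ell$ are taken in $\theta$.

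**Assumption 1 (Smooth, Strongly Convex Loss).** The functions $\ell$, $\nabla\ell$ and $\nabla^2\ell$ are jointly continuous, and $\nabla^2\ell\succeq\gamma I$ for some $\gamma>0$.

**Assumption 2 (Smooth Selection).** The rule $D$ is weakly continuous, and $g(\vartheta,\theta)=\mathbb E_{z\sim D(\vartheta)}\nabla\ell(z,\theta)$ is continuously differentiable.

Let $\Theta$ be a closed ball about $0$ of radius $R>\max_z|\nabla\ell(z,0)|/\gamma$. Since $\langle\nabla\ell(z,\theta),\theta\rangle>0$ for $|\theta|\ge R$, every fitted model lies in its interior.

At any moment, part of the sample stems from earlier models. We describe this frozen part by a measure $\nu$ on $\Theta$ of mass $1-u$, where $u\in[0,1]$. Put
$$D_\nu(\theta)=\int D(\vartheta)\,\nu(d\vartheta)+uD(\theta),\qquad 
\Psi_\nu(\theta)=\int g(\vartheta,\theta)\,\nu(d\vartheta)+u\,g(\theta,\theta).$$
The zeros of $\Psi_\nu$ are the self-consistent models of the rule $D_\nu$.

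**Definition 5 (Feedback Matrix).** At a zero $\theta$ of $\Psi_\nu$, let $H=\mathbb E_{D_\nu(\theta)}\nabla^2\ell(z,\theta)$ and $B=\partial_1g(\theta,\theta)$. The feedback matrix is $A_\nu(\theta)=-uH^{-1}B$.

This is the Jacobian of the retraining map $\vartheta\mapsto\arg\min\mathbb E_{D_\nu(\vartheta)}\ell$ at its fixed point $\theta$. We have
$$\Psi_\nu'(\theta)=H\,(I-A_\nu(\theta)).\tag{1}$$

**Condition 1 (No Self-Reinforcement).** No feedback matrix has an eigenvalue in $[1,\infty)$.

The condition excludes a perturbation of the model that returns through the data in exactly the same direction and at least as large. Any other amplification is allowed.

**Lemma 1 (Shared Data Pin Down the Model).** *Under Condition 1, there is exactly one self-consistent model $\theta_c$. There is also a constant $M$ such that, for all $\nu$ and all $\theta,\theta'\in\Theta$,*
$$|\theta-\theta'|\le M\big(|\Psi_\nu(\theta)|+|\Psi_\nu(\theta')|\big).\tag{2}$$

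Call any Lipschitz map $g:\Theta^2\to\mathbb R^d$ *regular* if it satisfies (2) and $g(\theta_c,\theta_c)=0$ for some $\theta_c\in\Theta$. Let $L$ be its Lipschitz constant in the first argument, and call $K=\max\{1,ML\}$ its *gain*. The next lemma converts the static property (2) into convergence.

**Lemma 2 (Hyperbolic Weights Suppress Oscillation).** *Let $g$ be regular. Let $w\ge0$ and $T\in\mathbb N$ satisfy $Z:=\sum_{a=1}^T(w+a)^{-1}\ge16K$, and put $k(a)=1/(Z(w+a))$ for $1\le a\le T$. Suppose that $x_{-T},\dots,x_t\in\Theta$ satisfy*
$$\Big|\sum_{a=1}^Tk(a)\,g(x_{s-a},x_s)\Big|\le\rho\qquad(0\le s\le t).$$
*Then*
$$|x_t-\theta_c|\le e^{8K}\Big(2M\rho+2^{-\lfloor t/T\rfloor}\max_{-T\le s\le t}|x_s-\theta_c|\Big).$$

The idea is to compare two iterates through the data they share. By (2), their distance is controlled by the data they do not share, weighted by how far the model has moved since those data were selected. Each time scale carries only a share of order $1/Z$ of the sample. As a result, a Hölder seminorm of the *trajectory*, with exponent $8K/Z$, contracts even when the retraining map expands. All proofs are in Appendix A.

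**Theorem 1 (Global Convergence).** *Suppose that Condition 1 holds. Under hyperbolic forgetting and for any initial data, almost surely $\mathbb P_t\to D(\theta_c)$ in Wasserstein distance, $|S_t|\sim t\log(h_t)/h_t$, and*
$$|\theta_t-\theta_c|=O\Big(\sqrt{\log t\,/\,|S_t|}\Big).$$
*In particular, $h_t=1+\log t$ gives $|\theta_t-\theta_c|=O(\log t/\sqrt t)$.*

If a bound on the gain is known, a bounded sample suffices. Convergence is then linear, as in [16], down to the sampling error.

**Theorem 2 (Linear Rate with a Bounded Sample).** *Suppose that Condition 1 holds, and take $w,T,Z$ as in Lemma 2. Let the lifetimes be i.i.d. and at most $T$, with $\Pr(\lambda_i\ge a)=(w+1)/(w+a)$ for $a\le T$. Let $n=(w+1)Z$ be the expected sample size. For every integer $j\ge0$, every $t>n_0+(j+1)T$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$|\theta_t-\theta_c|\le C\Big(2^{-j}+\sqrt{\log(T/\delta)/n}\Big),$$
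*where $C$ depends only on the algorithm. One may take $T=\lceil(w+1)e^{16K}\rceil$.*

Without Condition 1, there may be several self-consistent models. We can say exactly which of them removal is able to stabilize.

**Theorem 3 (Characterization of Stable Limits).** *Let $\theta_c$ be self-consistent, and suppose that $1$ is not an eigenvalue of $A_0(\theta_c)$. The following are equivalent:*

1. *$\theta_c$ is a stable limit under some blind schedule.*
2. *$\theta_c$ is a stable limit under hyperbolic forgetting.*
3. *$A_0(\theta_c)$ has no eigenvalue in $(1,\infty)$.*

Thus a schedule tailored to the algorithm stabilizes no nondegenerate model that the untuned one misses.

We end with two negative results. In Theorem 1, the retained fraction $|S_t|/t$ may tend to zero as slowly as we like. It cannot stay bounded away from zero.

**Theorem 4 (Almost All Data Must Be Removed).** *Suppose that a blind schedule has $\liminf_t|S_t|/t>0$ with positive probability. Then there is an algorithm with $d=2$ satisfying Condition 1 such that, for any initial data, $\theta_t$ diverges with positive probability. For a deterministic schedule, such as greedy learning, it diverges almost surely.*

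**Theorem 5 (The Time Scale Must Be Exponential).** *Let $K$ exceed an absolute constant. Suppose that a blind schedule has $|S_s|\ge n$ for all $s>n_0$, and let $n_0<t\le n_0+ne^{K/60}$. Then there are an algorithm satisfying Condition 1 with gain at most $K$ and a pilot $\theta_0\ne\theta_c$ such that $\mathbb E|\theta_t-\theta_c|\ge\frac12|\theta_0-\theta_c|$.*

## 5 Which algorithms does forgetting stabilize?

We return to Section 3. None of the following statements restricts the strength of the selection.

**Corollary 1 (Self-Training and Hard Example Mining).** *In Example 1, Theorems 1 and 2 apply for every $\beta>0$. For $\beta<0$, the self-consistent models are the critical points of $V(\theta)=\beta^{-1}\log\mathbb E_Qe^{\beta\ell(z,\theta)}$. A nondegenerate one is a stable limit under some blind schedule if and only if it is a local minimum of $V$.*

**Corollary 2 (Bandits).** *In Example 2, Theorems 1 and 2 apply for every $\beta>0$.*

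In these two examples the feedback has real spectrum. Forgetting makes a difference to stability when the feedback rotates, which already happens in active learning with three classes.

**Corollary 3 (Active Learning).** *In Example 3, let $\theta\in\mathbb R^3$ be intercepts added to fixed logits, and let the population consist of three equally likely points. The first has label $2$ and, at $\theta=0$, predicted probabilities $(\frac12,\frac14,\frac14)$. The other two arise by permuting the classes cyclically. Then the population risk minimizer $0$ is self-consistent, and the eigenvalues of $A_0(0)$ are $0$ and*
$$\frac{\beta\log2}{32\gamma+10}\,\big(3\pm2\sqrt3\,\mathrm i\big).$$
*It is a stable limit under hyperbolic forgetting for every $\beta$.*

For large $\beta$ the real part exceeds one. The best model is then linearly unstable under both greedy learning and uniform removal; see Section 6.

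**Corollary 4 (Self-Play).** *In Example 4, Theorems 1 and 2 apply whenever all principal minors of $-W$ are nonnegative.*

This covers Jordan's three-player matching pennies [7], where $b=0$ and $-W$ is a positive multiple of a cyclic permutation matrix. With weak noise, stochastic fictitious play is known to fail in this game [2]. With hyperbolic forgetting it converges almost surely, from every start and at every positive noise level.

## 6 Discussion of Condition 1

**It includes contraction and monotonicity.** The contraction condition of [14] gives $L<\gamma$, so that $\|A_\nu\|<1$. Suppose instead that the Jacobian of $\theta\mapsto g(\theta,\theta)$ has positive definite symmetric part. Then so does every $\Psi_\nu'$, and (1) rules out the eigenvalue $1$. Replacing $\nu$ by $\nu+su\delta_\theta$, $s\in[0,1]$, multiplies $A_\nu(\theta)$ by $1-s$. Larger real eigenvalues are therefore ruled out too.

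**It is necessary in a natural sense.** Suppose that some $A_\nu(\theta)$ has an eigenvalue in $(1,\infty)$. By the proof of Theorem 3, no blind schedule then stabilizes $\theta$ for the rule $D_\nu$, which mixes self-selected data with data from a fixed source. Smoothness alone does not guarantee any stable limit. For the squared loss on $\mathbb C$, let $D(\theta)$ have mean $2e^{\mathrm i|\theta|^2}\theta/\sqrt{1+|\theta|^2}$. The only self-consistent model is $0$, and its feedback matrix is $2I$.

**It does not suffice for the usual schedules.** Under greedy learning and under uniform removal, the expected update of the sample is $\mathbb P\mapsto\mathbb P+(D(\theta)-\mathbb P)/n$, where $n$ is the new sample size. To first order, this multiplies a displacement from $\theta_c$ by $I+(A_0(\theta_c)-I)/n$. An eigenvalue with real part above one is thus unstable for every $n$, a familiar fact in stochastic approximation [13].

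## 7 Related work

### 7.1 Reciprocal learning and performative prediction

The contraction argument of [16] follows Perdomo et al. [14]. Rodemann and Bailie [15] give generalization bounds and stopping rules for reciprocal learning. Self-consistent models are the performatively stable points of $D$, so our results apply to performative prediction as well.

The closest work there is that of Khorsandi et al. [9], who retrain on combinations of earlier distributions. In their framework, two snapshots raise the contraction threshold from $1$ to $2/\sqrt3$. Theorem 1 has no such threshold. Strong feedback has also been treated under monotonicity [12] and in the presence of a stable signal [6]. Farina and Perdomo [4] need no restriction on the feedback, but obtain a stable mixture of models rather than a convergent model. Without structural assumptions, finding a stable point is PPAD-hard just above the contraction threshold [1].

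### 7.2 Stabilization by memory

For the squared loss, our iteration is a sampled form of Mann's averaging method [10]. Delayed feedback control uses convex combinations of past states to stabilize fixed points locally, with weights designed for a known range of eigenvalues [3]. Real eigenvalues above one are a well-known obstruction in that field [18].

Our choice of weights was suggested by Matignon's theorem [11]: the unstable sector of a linear fractional differential equation shrinks to a ray as its order tends to zero. We therefore do not claim the role of the ray in linear, time-invariant recursions as new. Our contributions are the global nonlinear theorem, its realization by one untuned rule that deletes sampled data, and the converses for arbitrary blind schedules.

### 7.3 Replay buffers and learning in games

Kaplanis et al. [8] use replay buffers with approximately power-law retention and evaluate them empirically in continual reinforcement learning. Shamma and Arslan [17] obtain local convergence in games where fictitious play fails by adding a derivative term to the players' responses. Corollary 4 is global and leaves the responses unchanged.

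## 8 Discussion

### 8.1 Summary

Removing data does enlarge the class of convergent reciprocal learning algorithms, provided that it happens on many time scales. The only remaining local obstruction is self-reinforcement, and no blind schedule overcomes it.

### 8.2 Limitations

We need a strongly convex loss and a smooth expected gradient. Theorem 1 is asymptotic, and its transient can be very long when the gain is large or $h_t$ grows slowly. If Condition 1 fails, our guarantees are local. The necessity part of Theorem 3 refers to Definition 4, which includes Lipschitz dependence on the pilot. Finally, a self-consistent model need not minimize the population risk.

### 8.3 Future work

It would be valuable to describe the global behavior when several stable limits coexist. Another question is whether schedules that observe the model, but not the data, can avoid the exponential time scale.

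## Appendix A. Proofs

### A.1 Proof of Lemma 1

We have $\langle\Psi_\nu(\theta),\theta\rangle>0$ on $\partial\Theta$, so $\Psi_\nu$ has Brouwer degree one on $\Theta$. At any zero, Condition 1 gives $\det(I-sA_\nu)\ne0$ for all $s\in[0,1]$. Hence $\det(I-A_\nu)>0$, and $\det\Psi_\nu'>0$ by (1). The degree is the sum of the signs of these determinants, so $\Psi_\nu$ has exactly one zero $x_\nu$. Set $\theta_c=x_0$.

By the triangle inequality, it suffices to find $M$ with $|\theta-x_\nu|\le M|\Psi_\nu(\theta)|$. Suppose instead that $|\theta_j-x_{\nu_j}|>j|\Psi_{\nu_j}(\theta_j)|$ for all $j$. Along a subsequence, $\nu_j\to\nu$ weakly, both $\theta_j$ and $x_{\nu_j}$ converge, and $(\theta_j-x_{\nu_j})/|\theta_j-x_{\nu_j}|$ tends to a unit vector $v$.

Since $g$ and its derivatives are uniformly continuous on $\Theta^2$, we have $\Psi_{\nu_j}\to\Psi_\nu$ in $C^1(\Theta)$. The limits of $\theta_j$ and $x_{\nu_j}$ are thus zeros of $\Psi_\nu$, so both equal $x_\nu$. Then
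$$\Psi_\nu'(x_\nu)v=\lim_j\frac{\Psi_{\nu_j}(\theta_j)}{|\theta_j-x_{\nu_j}|}=0,$$
which contradicts $\det\Psi_\nu'(x_\nu)>0$. ∎

### A.2 Proof of Lemma 2

Set $k(a)=0$ for $a>T$. Let $\alpha=8K/Z\le\frac12$, $\omega(a)=(w+a)^\alpha$, $E=\max_s|x_s-\theta_c|$, and
$$\Lambda_s=\max_{1\le a\le T}\frac{|x_s-x_{s-a}|}{\omega(a)}\qquad(0\le s\le t).$$

**Step 1: two sums.** For $1\le b\le T$, comparison with an integral gives
$$\sum_{a\le b}k(a)\omega(a)\le\frac{\omega(b)}{\alpha Z}=\frac{\omega(b)}{8K}.\tag{3}$$
For $a>b$ we have $\omega(a)-\omega(a-b)\le b(w+a)^{\alpha-1}$, because $(1-y)^\alpha\ge1-y$ on $[0,1]$. Using also $1-\alpha\ge\alpha$, we get
$$\begin{aligned}\sum_{a\ge1}\big(k(a)-k(a+b)\big)\omega(a)&=\sum_{a\le b}k(a)\omega(a)+\sum_{a>b}k(a)\big(\omega(a)-\omega(a-b)\big)\\&\le\frac{\omega(b)}{8K}+\frac{b(w+b)^{\alpha-1}}{(1-\alpha)Z}\le\frac{\omega(b)}{4K}.\end{aligned}\tag{4}$$

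**Step 2: dropping part of the sample.** Let $0\le s\le t$, let $0\le k'\le k$, and put $\nu=\sum_ak'(a)\delta_{x_{s-a}}$. Then
$$\Psi_\nu(x_s)=\sum_ak(a)g(x_{s-a},x_s)+\sum_a(k-k')(a)\big[g(x_s,x_s)-g(x_{s-a},x_s)\big].$$
Consequently,
$$|\Psi_\nu(x_s)|\le\rho+L\Lambda_s\sum_a(k-k')(a)\,\omega(a).\tag{5}$$

**Step 3: comparing two iterates.** Let $T\le s\le t$ and $1\le b\le T$. Consider the shared part
$$\nu=\sum_{a>b}k(a)\delta_{x_{s-a}}=\sum_{a\ge1}k(a+b)\delta_{x_{s-b-a}} .$$
Since $k$ is nonincreasing, (5) applies to this $\nu$ at both times $s$ and $s-b$. With (2), (3) and (4), we obtain
$$|x_s-x_{s-b}|\le2M\rho+\tfrac18\Lambda_s\,\omega(b)+\tfrac14\Lambda_{s-b}\,\omega(b).$$
Divide by $\omega(b)$, maximize over $b$ and rearrange:
$$\Lambda_s\le\frac{16M\rho}{7\,\omega(1)}+\frac27\max_{s-T\le s'<s}\Lambda_{s'} .$$
For $s<T$ we have $\Lambda_s\le2E/\omega(1)$. Induction on $s$ now yields
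$$\omega(1)\Lambda_s\le4M\rho+2^{1-\lfloor s/T\rfloor}E .$$

**Step 4: conclusion.** Apply (2) with $\nu=0$ to $x_t$ and $\theta_c$. By (5) with $k'=0$ and by (3),
$$|x_t-\theta_c|\le M\rho+\tfrac18\Lambda_t\,\omega(T).$$
Since $\log\frac{w+T}{w+1}\le Z$, we have $\omega(T)/\omega(1)\le e^{\alpha Z}=e^{8K}$. The claim follows. ∎

### A.3 Two auxiliary lemmas

Write $p_{t,i}=\Pr(i\in S_t)$ and $N_t=\sum_{i<t}p_{t,i}$.

**Lemma 3 (Sampling Error).** *Suppose that the lifetimes are independent. Let $I$ be a set of at most $m$ indices $i<t$, where $m\ge2$, for which $z_i$ is drawn from $D(\theta_i)$. With probability at least $1-\delta$,*
$$\sup_{\theta\in\Theta}\Big|\sum_{i\in I}\big(1_{\{i\in S_t\}}\nabla\ell(z_i,\theta)-p_{t,i}\,g(\theta_i,\theta)\big)\Big|\le C\Big(\sqrt{N_t\log(m/\delta)}+\log(m/\delta)\Big),$$
*where $C$ depends only on $\ell$ and $\Theta$. The analogous bound holds with any continuous function of $z$ in place of $\nabla\ell$.*

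*Proof.* Let $\mathcal G_i=\sigma(z_j,\lambda_j:j\le i)$. The model $\theta_i$ is $\mathcal G_{i-1}$-measurable, and $\lambda_i$ is independent of $(\mathcal G_{i-1},z_i)$. For fixed $\theta$, the summands are therefore bounded martingale differences with conditional variances $O(p_{t,i})$.

Freedman's inequality [5] states that a sum of real martingale differences bounded by $b$, with total conditional variance at most $v$, exceeds $x$ in absolute value with probability at most $2\exp(-x^2/(2v+2bx))$. Apply it to each coordinate at each point of a $1/m$-net of $\Theta$ with $O(m^d)$ points. The sum is $O(m)$-Lipschitz in $\theta$, so passing to all of $\Theta$ costs $O(1)$. ∎

For a sequence $(x_i)_{i\ge1}$ in $\Theta$, define
$$e_t=|x_t-\theta_c|,\qquad \bar e_t=\max_{i\le t}\sqrt{i/t}\;e_i,\qquad r_t=\frac1{N_t}\Big|\sum_{i<t}p_{t,i}\,g(x_i,x_t)\Big| .$$

**Lemma 4 (Growing Samples).** *Under hyperbolic forgetting, $N_t\sim w_t\log h_t$. If $g$ is regular, there are $C_0>0$, $t_1$ and $\varepsilon_t\to0$ such that every sequence in $\Theta$ satisfies*
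$$e_t\le C_0\max_{t/2\le s\le t}r_s+\varepsilon_t\,\bar e_t\qquad(t\ge t_1).$$

*Proof.* For large $t$, put $\eta=1/\log h_t$, $T=\lfloor\eta^2t\rfloor$, $J=\lceil1/\eta\rceil$ and $w=w_t$. Define $Z$ and $k$ as in Lemma 2, with $k(a)=0$ for $a>T$, and let $n=(w+1)Z$. Then
$$Z\sim\log h_t,\qquad \log(t/T)=o(Z),\qquad (J+1)T\le3\eta t .$$

Let $t-JT\le s\le t$ and $i=s-a$. If $1\le a\le T$, then $i\ge(1-3\eta)t$, so monotonicity of $w_i$ and $h_i$ gives $(1-3\eta)w\le w_i\le w$. The ratio $(w+1)/(w+a)$ is nondecreasing in $w$. Hence
$$(1-3\eta)k(a)\le \frac{p_{s,i}}n\le k(a)\quad(a\le T),\qquad \frac{p_{s,i}}n\le\frac1{Za}\quad(a>T).$$
With $\Delta_i=|p_{s,i}/n-k(s-i)|$, it follows that $\sum_{i<s}\Delta_i\le3\eta+\log(t/T)/Z=o(1)$, uniformly in $s$. In particular $N_s\sim n$, which proves the first claim.

For $i<t/2$ we have $s-i\ge t/4>T$ and thus $\Delta_i\le4/(Zt)$. Therefore
$$\sum_{i<s}\Delta_i\sqrt{t/i}\le\sqrt2\sum_{i<s}\Delta_i+8/Z=o(1).$$
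Since $g$ is Lipschitz and vanishes at $(\theta_c,\theta_c)$, we have $|g(x_i,x_s)|\le C\sqrt{t/i}\;\bar e_t$ for $i<s$. Consequently,
$$\Big|\sum_ak(a)g(x_{s-a},x_s)\Big|\le2r_s+o(1)\,\bar e_t .$$
Apply Lemma 2 to $x_{t-(J+1)T},\dots,x_t$. This is permitted because $Z\to\infty$. These points lie within $\sqrt2\,\bar e_t$ of $\theta_c$, and $2^{-J}\to0$. The claim follows with $C_0=4Me^{8K}$. ∎

### A.4 Proof of Theorem 1

Let $\zeta_t=\sqrt{\log t/(w_t\log h_t)}$. Then $\zeta_t\to0$, while $\sqrt t\,\zeta_t=\sqrt{h_t\log t/\log h_t}$ is eventually nondecreasing and unbounded.

Take $x_i=\theta_i$, with $\theta_i=\theta_c$ for $i\le n_0$. For $t>n_0$, the first-order condition is
$$\sum_{i\in S_t}\nabla\ell(z_i,\theta_t)=0.\tag{6}$$
Apply Lemma 3 with $I=\{n_0+1,\dots,t-1\}$, $m=t$ and $\delta=t^{-2}$. The initial data contribute $O(n_0)$ to the sums. By (6) and the Borel–Cantelli lemma, $r_t=O(\zeta_t)$ almost surely. Lemmas 1 and 4 then give, for all large $t$,
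$$e_t\le C\zeta_t+\tfrac12\bar e_t .\tag{7}$$

The sequence $\Gamma_t=\sqrt t\,\bar e_t=\max_{i\le t}\sqrt i\,e_i$ is nondecreasing. By (7), there is $t_2$ such that $\sqrt i\,e_i\le C\sqrt t\,\zeta_t+\frac12\Gamma_t$ whenever $t_2\le i\le t$. Thus $\Gamma_t\le\max\{\Gamma_{t_2},2C\sqrt t\,\zeta_t\}$, and $e_t=O(\zeta_t)$.

For continuous $f$, Lemma 3 and the weak continuity of $D$ now give
$$N_t^{-1}\sum_{i\in S_t}f(z_i)\to\mathbb E_{D(\theta_c)}f\quad\text{almost surely}.$$
Taking $f=1$ shows that $|S_t|\sim N_t$. Taking a countable dense family of functions shows that $\mathbb P_t\to D(\theta_c)$ weakly. On the compact space $\mathcal Z$, this is Wasserstein convergence. ∎

### A.5 Proof of Theorem 2

Since $n\le T$ and $T\ge16$, we may assume $j\le\lceil\log_2T\rceil$: for larger $j$, the second term of the bound dominates. For $t-jT\le s\le t$, the sample contains no initial data and $p_{s,s-a}=nk(a)$.

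Apply Lemma 3 with $m=T$ and failure probability $\delta/T^2$ at each of these at most $T^2$ times. By (6), with probability at least $1-\delta$, the hypothesis of Lemma 2 holds for $\theta_{t-(j+1)T},\dots,\theta_t$ with $\rho=C\sqrt{\log(T/\delta)/n}$. (If $\log(T/\delta)>n$, this follows from the boundedness of $g$.) Lemma 2 gives the bound.

The stated choice of $T$ is admissible because $Z\ge\log\frac{w+T+1}{w+1}\ge16K$. ∎

### A.6 Proof of Theorem 3

Translate so that $\theta_c=0$. Write $H$, $B$ and $A=-H^{-1}B$ for the matrices at $\nu=0$. Put $\rho=|\theta_0|$ and $\theta_i=\theta_0$ for $i\le n_0$, so that $z_i\sim D(\theta_i)$ for all $i$. Statement 2 trivially implies statement 1.

**Statement 3 implies statement 2.** Lemma 3 with $f=1$ gives $|S_t|\to\infty$ almost surely. The linearization $g^0(\vartheta,\theta)=H(\theta-A\vartheta)$ is regular, because the associated maps $\Psi_\nu$ are affine with linear parts $H(I-uA)$, and these have uniformly bounded inverses for $u\in[0,1]$. Let $C_0$ be its constant from Lemma 4. Let $r_s$ and $r_s^0$ be the residuals of $(\theta_i)$ for $g$ and $g^0$.

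For large $s$ and $i<s/2$, we have $p_{s,i}\le2(w_s+1)/s\le N_s/s$. Splitting the sum at $s/2$ gives
$$\sum_{i<s}p_{s,i}(e_i+e_s)\le(2\sqrt2+1)N_s\bar e_s .$$
Set $\eta=1/(24C_0)$. Choose $\rho_1$ such that the ball of radius $\rho_1$ lies in $\Theta$ and $|g-g^0|(\vartheta,\theta)\le\eta(|\vartheta|+|\theta|)$ on it. If $e_i\le\rho_1$ for all $i\le t$, then $r_s^0\le r_s+6\eta\bar e_t$ for $t/2\le s\le t$. For large $t$, Lemma 4 therefore yields
$$e_t\le C_0\max_{t/2\le s\le t}r_s+\tfrac12\bar e_t\qquad\text{whenever }\max_{i\le t}e_i\le\rho_1.\tag{8}$$

For $2\le s\le n_0$ we have $r_s=|g(\theta_0,\theta_0)|\le C_1\rho$ for a constant $C_1>0$. By Lemma 3 and (6), with probability at least $1-\sum_{s>n_0}s^{-2}$ we have $r_s\le C\zeta_s$ for all $s>n_0$. Work on this event, with $n_0$ so large that $C\zeta_s\le C_1\rho$ for $s>n_0$.

Let $C_2=\max\{1,2C_0C_1\}$. We show by induction that $e_t\le C_2\rho$, which is clear for $t\le n_0$. The map $\theta\mapsto N_t^{-1}\sum_ip_{t,i}g(\theta_i,\theta)$ is $\gamma$-strongly monotone, so
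$$\gamma e_t\le r_t+L\max_{i<t}e_i\le(C_1+LC_2)\rho .$$
If $\rho_0$ is small enough, (8) therefore applies. It gives $e_t\le C_0C_1\rho+\frac12\max\{C_2\rho,e_t\}$, and hence $e_t\le C_2\rho$.

Thus (8) holds for all $t>n_0$. It implies (7) for large $t$, and so $e_t\to0$.

**Statement 1 implies statement 3.** Suppose that $v^\top A=\mu v^\top$ for a real unit vector $v$ and some $\mu>1$. Take $\theta_0=\rho v$ with $\rho$ small, and let $\mathcal E$ be the event in Definition 4. For large $n_0$, Markov's inequality provides a realization of the schedule such that $|S_t|\ge\rho^{-4}$ for all $t>n_0$ and $\mathcal E$ has conditional probability at least $1-\rho^2$. Condition on this realization, and write $\operatorname{av}_t$ for the average over $i\in S_t$.

The following estimates hold as $\rho\to0$, uniformly in $t>n_0$ and in the choices just made. On $\mathcal E$, equation (6) and Taylor's theorem give
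$$0=\operatorname{av}_t\nabla\ell(z_i,0)+\big(\operatorname{av}_t\nabla^2\ell(z_i,0)\big)\theta_t+o(\rho).$$
By orthogonality of martingale differences, the two averages are within $O(\rho^2)$ in $L^2$ of $\operatorname{av}_tg(\theta_i,0)$ and $\operatorname{av}_t\partial_2g(\theta_i,0)$. On $\mathcal E$, the latter equal $B\operatorname{av}_t\theta_i+o(\rho)$ and $H+o(1)$. All quantities are bounded, so the complement of $\mathcal E$ contributes $O(\rho^2)$ to expectations. Hence
$$\mathbb E\theta_t=A\operatorname{av}_t\mathbb E\theta_i+o(\rho).$$

For small $\rho$, the numbers $y_t=v^\top\mathbb E\theta_t$ thus satisfy $y_t\ge\mu\operatorname{av}_ty_i-(\mu-1)\rho$. Since $y_i=\rho$ for $i\le n_0$, induction gives $y_t\ge\rho$ for all $t$. But $\theta_t\to0$ on $\mathcal E$, so $\limsup_ty_t\le2R\rho^2<\rho$. This is a contradiction. This implication did not use the hypothesis on the eigenvalue $1$. ∎

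### A.7 Proof of Theorem 4

**A family of algorithms.** Identify $\mathbb R^2$ with $\mathbb C$, and let $\mu\notin\mathbb R$ with $|\mu|\ge3$. Put $\epsilon=|\operatorname{Im}\mu|/(2|\mu|^2)$ and
$$F_\mu(\theta)=\mu\,\sigma(|\theta|)\,\theta,\qquad\sigma(r)=\exp\Big(-\int_0^r\kappa(s)\frac{ds}s\Big).$$
Here $\kappa:[0,\infty)\to[0,1]$ is smooth and vanishes on $[0,1]$. It then rises to $\epsilon$, stays there until $|\mu|\sigma\le\frac12$, and finally rises to the constant value $1$. Thus $F_\mu$ is smooth and bounded, and it equals $\mu\theta$ on the unit disc.

We have $F_\mu'=\mu\sigma(I-\kappa\Pi)$, where $\Pi$ is the orthogonal projection onto the real span of $\theta$. In particular $\|F_\mu'\|\le|\mu|\sigma$. Also $|1-s\mu|\ge|\operatorname{Im}\mu|/|\mu|$ for all real $s$. At each point either $\kappa\le\epsilon$ or $|\mu|\sigma\le\frac12$, and in both cases
$$\|(I-uF_\mu')^{-1}\|\le2|\mu|/|\operatorname{Im}\mu|\qquad(0\le u\le1).\tag{9}$$

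Take $\ell=\frac12|\theta-z|^2$ and $z_i=F_\mu(\theta_i)+\xi_i$, with $\xi_i$ independent and uniform on the unit disc. Then $g(\vartheta,\theta)=\theta-F_\mu(\vartheta)$ and $A_\nu=uF_\mu'$. By (9), Condition 1 holds, and $\theta_c=0$.

**Choice of $\mu$.** Fix a realization of the schedule with $|S_t|\ge2ct$ for all large $t$, where $0<c\le\frac12$. Define polynomials in $\mu$ by
$$\psi_t^j=0\quad(t\le j),\qquad\psi_t^j=\operatorname{av}_t\big(\mu\psi_i^j+1_{\{i=j\}}\big)\quad(t>j).$$
They describe the linear response of $\theta_t$ to $\xi_j$. Let $\mathbb D=\{|\mu-4|\le1\}$. Let $U_m$ be the set of $\mu\in\mathbb D$ for which $(\psi_t^j(\mu))_t$ is unbounded for some $j\ge m$.

For large $m$, put $m'=\lceil m/c\rceil$ and $\phi_t=\sum_{j=m}^{m'}\psi_t^j$. Then $\phi_t=\operatorname{av}_tv_i$, where $v_i=\mu\phi_i+1_{\{m\le i\le m'\}}$.

On $\mathbb D$ we have $|v_t|\le\frac5{2ct}\sum_{i<t}|v_i|$ for $t>m'$. Hence $|\phi_t|=O(t^{3/c})$ uniformly on $\mathbb D$.

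At $\mu=4$, all $v_i$ are nonnegative, and $v_i\ge1$ for $m\le i\le m'$. For $t>m'$, at least half of $S_t$ lies in $[ct,t)$, and $ct\ge m$. Thus $v_t=4\phi_t\ge2\min_{ct\le i<t}v_i$. By induction, $v_t\ge(t/m')^b$ for all $t\ge m$, where $b=\log2/\log(1/c)$.

The functions $q_t=\log^+|\phi_t|/\log t$ are subharmonic. Their means over $\mathbb D$ are therefore at least $q_t(4)\ge b-o(1)$. They are bounded by $3/c+o(1)$ and tend to zero outside $U_m$. By the reverse Fatou lemma, $U_m$ covers at least a fraction $bc/3$ of the area of $\mathbb D$.

The sets $U_m$ decrease, so $U=\bigcap_mU_m$ has positive area. By Fubini's theorem, some non-real $\mu$ belongs to $U$ with positive probability over the schedule. For a deterministic schedule, this probability is one.

**Divergence.** Fix this $\mu$ and a realization as above with $\mu\in U$. By Hoeffding's inequality and the Borel–Cantelli lemma, the average of the noise over $S_t$ tends to zero almost surely. Any limit of $\theta_t$ is therefore a fixed point of $F_\mu$, hence $0$. It remains to show that, for each $m>n_0$, the event $\{|\theta_t|\le1\text{ for all }t\ge m\}$ has probability zero.

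Choose $j\ge m$ with $\psi^j$ unbounded, and fix all noise variables except $\xi_j$. Suppose that two values $\xi_j\ne\xi_j'$ both produced the event. The two trajectories would then differ by $(\xi_j-\xi_j')\psi_t^j$, which is unbounded. So at most one value of $\xi_j$ produces the event. Since $\xi_j$ has a density, the event has probability zero. ∎

### A.8 Proof of Theorem 5

Use the family of A.7 without noise. Hadamard's theorem states that a $C^1$ self-map of $\mathbb R^d$ with uniformly bounded inverse Jacobian is a diffeomorphism. By (9), each $\Psi_\nu$ thus has an inverse with Lipschitz constant $2|\mu|/|\operatorname{Im}\mu|$. Since $L\le|\mu|$, the gain is at most $2|\mu|^2/|\operatorname{Im}\mu|$.

Let $\eta=52/K\le1$, and consider the rectangle $3\le\operatorname{Re}\mu\le5$, $|\operatorname{Im}\mu|\le\eta$. On its horizontal sides, the gain is at most $K$.

Define $\phi_s=1$ for $s\le n_0$ and $\phi_s=\mu\operatorname{av}_s\phi_i$ for $s>n_0$. On the rectangle, $|\phi_s|\le6+\frac6n\sum_{n_0<i<s}|\phi_i|$, so $|\phi_s|\le6e^{6(s-n_0)/n}$. For a sufficiently small pilot, the iterates stay in the unit disc until time $t$. Then $\mathbb E\theta_t=\phi(\mu)\theta_0$, where $\phi=\mathbb E\phi_t$ is a polynomial. It satisfies $\phi(4)\ge1$, and $\log|2\phi|\le m:=\log12+6e^{K/60}$ on the rectangle.

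Suppose that $|\phi|\le\frac12$ on both horizontal sides. The harmonic function
$$\mu\mapsto\frac{2m\operatorname{Re}\cosh((\mu-4)/\eta)}{\cosh(1/\eta)}$$
is nonnegative on those sides and at least $m$ on the vertical ones, because $\cos1>\frac12$. By the maximum principle,
$$\log2\le\log|2\phi(4)|\le\frac{2m}{\cosh(K/52)}.$$
This is false for large $K$. Hence $|\phi(\mu)|>\frac12$ at some point of a horizontal side. ∎

### A.9 Proofs of the corollaries

**Corollary 1.** Differentiation gives $B=\beta\operatorname{Cov}_{D(\theta)}(\nabla\ell)$. For $\beta>0$, the eigenvalues of $-uH^{-1}B$ are nonpositive, so Condition 1 holds. For either sign of $\beta$, we have $\nabla V(\theta)=g(\theta,\theta)$. At a critical point, (1) shows that $I-A_0$ is similar to $H^{-1/2}(\nabla^2V)H^{-1/2}$. Now apply Theorem 3. ∎

**Corollary 2.** A zero $\theta$ of $\Psi_\nu$ is the fit for some arm frequencies $P_j$, so $\theta_j=(P_jm_j+\gamma)/(P_j+\gamma)\ge m_j$. With $\pi=\operatorname{softmax}(\beta\theta)$,
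$$A_\nu(\theta)=-u\beta\operatorname{diag}\Big(\frac{\theta_j-m_j}{P_j+\gamma}\Big)\big(\operatorname{diag}\pi-\pi\pi^\top\big).$$
A product of two positive semidefinite matrices has nonnegative eigenvalues, so Condition 1 holds. ∎

**Corollary 3.** Let $p=(\frac12,\frac14,\frac14)$ and $\Sigma=\operatorname{diag}p-pp^\top$, and let $\mathbf e_j$ denote the unit vectors. At $\theta=0$, the first point has loss gradient $f=p-\mathbf e_2$ and entropy gradient $c=-\Sigma\log p=\frac{\log2}2(p-\mathbf e_1)$. Both lie in the plane $\mathbf 1^\perp$, so each sums to zero over cyclic permutations. Since $D(0)$ is uniform, $0$ is self-consistent and minimizes the population risk.

Identify $\mathbf 1^\perp$ isometrically with $\mathbb C$, so that the cyclic permutation is a rotation by $2\pi/3$. Averaging over the three points shows that $H$ acts on this plane as the scalar $\gamma+\frac12\operatorname{tr}\Sigma=\gamma+\frac5{16}$, and that $B$ acts as multiplication by $\frac\beta2f\bar c$. Moreover $B\mathbf 1=0$.

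The vectors $p-\mathbf e_2$ and $p-\mathbf e_1$ have inner product $-\frac38$ and squared lengths $\frac78$ and $\frac38$. Hence $f\bar c=\frac{\log2}{16}(-3\pm2\sqrt3\,\mathrm i)$. This gives the stated eigenvalues, and Theorem 3 applies. ∎

**Corollary 4.** The mean of $D(\theta)$ is $\tanh(W\theta+b)$, taken coordinatewise. Thus $A_\nu=\Delta W$ for a nonnegative diagonal matrix $\Delta$. For $s\in[0,1]$, expanding $\det(I-s\Delta W)$ in principal minors gives $1$ plus nonnegative terms. Hence Condition 1 holds. ∎

## References

[1] I. Anagnostides, R. Chauhan, I. Panageas, T. Sandholm, J. Yan. On the computational complexity of performative prediction. arXiv:2601.20180, 2026.

[2] M. Benaïm, M. W. Hirsch. Mixed equilibria and dynamical systems arising from fictitious play in perturbed games. *Games and Economic Behavior* 29, 1999.

[3] D. Dmitrishin, A. Khamitova, A. Korenovskyi, A. Stokolos. Fejér and Suffridge polynomials in the delayed feedback control theory. arXiv:1408.0163, 2014.

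[4] G. Farina, J. C. Perdomo. The stability of online algorithms in performative prediction. arXiv:2602.24207, 2026.

[5] D. A. Freedman. On tail probabilities for martingales. *Annals of Probability* 3, 1975.

[6] M. Hardt. Retraining seeks stable signals. arXiv:2607.15623, 2026.

[7] J. S. Jordan. Three problems in learning mixed-strategy Nash equilibria. *Games and Economic Behavior* 5, 1993.

[8] C. Kaplanis, C. Clopath, M. Shanahan. Continual reinforcement learning with multi-timescale replay. arXiv:2004.07530, 2020.

[9] P. Khorsandi, R. Gupta, M. Mofakhami, S. Lacoste-Julien, G. Gidel. Tight lower bounds and improved convergence in performative prediction. *NeurIPS*, 2025. arXiv:2412.03671.

[10] W. R. Mann. Mean value methods in iteration. *Proceedings of the American Mathematical Society* 4, 1953.

[11] D. Matignon. Stability results for fractional differential equations with applications to control processing. *Computational Engineering in Systems Applications*, 1996.

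[12] A. Narang, E. Faulkner, D. Drusvyatskiy, M. Fazel, L. J. Ratliff. Multiplayer performative prediction: learning in decision-dependent games. *Journal of Machine Learning Research* 24, 2023.

[13] R. Pemantle. Nonconvergence to unstable points in urn models and stochastic approximations. *Annals of Probability* 18, 1990.

[14] J. C. Perdomo, T. Zrnic, C. Mendler-Dünner, M. Hardt. Performative prediction. *ICML*, 2020.

[15] J. Rodemann, J. Bailie. Generalization bounds and stopping rules for learning with adaptively selected data. arXiv:2505.07367, 2025.

[16] J. Rodemann, C. Jansen, G. Schollmeyer. Reciprocal learning. *NeurIPS*, 2024. arXiv:2408.06257.

[17] J. S. Shamma, G. Arslan. Dynamic fictitious play, dynamic gradient play, and distributed convergence to Nash equilibria. *IEEE Transactions on Automatic Control* 50, 2005.

[18] T. Ushio. Limitation of delayed feedback control in nonlinear discrete-time systems. *IEEE Transactions on Circuits and Systems I* 43, 1996.
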